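# A Short Proof of the Characterisation of Optimistic Backward Responsibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward responsibility measures how much each state of a finite transition system contributed to a safety violation, given as a loop-free counterexample. Baier, van den Bossche, Klüppelholz, Lehmann and Piribauer showed that its optimistic variant takes at most two values under every general power index. The states that can avert the violation alone all receive the same explicit constant, and the remaining states receive zero.

We give a shorter, self-contained proof of this theorem in full generality. For each safe run, we consider the furthest state of the counterexample that it visits. A coalition wins exactly if it contains such a state, and the theorem follows by counting subsets. The same description yields the set of all states that win alone in linear time.

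## 1 Introduction

A counterexample shows that a system can fail, but it leaves open which decisions mattered. Baier et al. (2024) address this question with cooperative game theory. A coalition of states may revise its decisions, while all other states on the counterexample repeat theirs. In the *optimistic* variant, the states outside the counterexample assist the coalition. The coalition wins if it can avoid the bad states forever, and a power index, such as the Shapley value, turns this game into a number for each state. Their main structural result determines all these numbers from the singleton coalitions.

The reason why singletons suffice can be seen in the railway network of Table 1. An accident has occurred along $\rho = s_0 s_1 s_2 \mathsf{crash}$. The run $s_0 s_2\, t\, s_1 \mathsf{ok}^\omega$ is safe, but it changes all three switches $s_0$, $s_1$ and $s_2$.

| State | $s_0$ | $s_1$ | $s_2$ | $t$ | $\mathsf{ok}$ | $\mathsf{crash}$ |
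|---|---|---|---|---|---|---|
| Successors | $s_1, s_2$ | $s_2, \mathsf{ok}$ | $\mathsf{crash}, t$ | $s_1$ | $\mathsf{ok}$ | $\mathsf{crash}$ |

*Table 1: A network with initial state $s_0$ and bad state $\mathsf{crash}$.*

Among the states of this run, $s_2$ lies furthest along $\rho$. We call it the *peak* of the run. The run has to change the switch at its peak, since it would otherwise advance further. The changes at earlier switches can be undone, since following $\rho$ from there leads back to the peak. Indeed, changing only $s_2$ gives the safe run $s_0 (s_1 s_2 t)^\omega$. Our proof consists of these two observations.

**Main Contributions:** In Section 3, we show that a coalition wins if and only if it contains the peak of a safe run, and we deduce the characterisation for all general power indices. In Section 4, we compute all peaks in linear time and recover the polynomial-time results of Baier et al. (2024), whose algorithm solves one game per state. All results concern optimistic responsibility for safety properties.

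**Other Related Work:** The original proof (Baier et al. 2024, Lemma 10 and Theorem 12) starts from a losing coalition that becomes winning when a state $s$ is added. It determines which states of the counterexample lie in the winning region. It then transfers a winning strategy through two further games, discarding first the members after $s$ and then those before $s$. A converse is obtained from monotonicity. We keep the observation that the counterexample leads from earlier states to $s$, as well as the final count. The remaining steps are replaced by one run and one invariant set, so winning regions, intermediate games and monotonicity are no longer needed.

The closest later arguments are due to Baier et al. (2025). For reachability objectives, they shrink a coalition to its last member on a finite winning path (Proposition 4.2). For Büchi objectives, they select a maximal member of the coalition in the case that the winning loop avoids the counterexample (proof of Lemma 4.4(a)). A safe run, however, may return to the counterexample infinitely often. The peak is a related extremal choice that covers returning and non-returning runs without a case distinction.

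Backward responsibility builds on the forward notion of Mascle et al. (2021). Baier, Klüppelholz and Lehmann (2024) treat both notions for groups of states and recall the characterisation.

## 2 Preliminaries

*Transition systems.* A *transition system* $\mathit{TS} = (S, \to, s_0, \mathit{Bad})$ has a finite state set $S$, a transition relation $\to$, an initial state $s_0$ and bad states $\mathit{Bad} \subseteq S$. As usual for games of infinite duration, every state has a successor (terminal states can be given self-loops). A *run* is an infinite path from $s_0$. It is *safe* if it avoids $\mathit{Bad}$.

A *counterexample* is a path $\rho = \rho_0 \ldots \rho_k$ of pairwise distinct states that starts in $s_0$ and whose only bad state is $\rho_k$. We also write $\rho$ for the set of its states. We fix $\mathit{TS}$ and $\rho$ throughout and let $n = |S|$.

*General power indices.* A *cooperative game* on $S$ is a function $v \colon 2^S \to \mathbb{R}$, and subsets of $S$ are called *coalitions*. A *general power index*, or semivalue (Dubey, Neyman and Weber 1981), has the form

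$$
\mathcal{R}(v, s) = \sum_{C \subseteq S \setminus \{s\}} p_{|C|}\,\bigl[v(C \cup \{s\}) - v(C)\bigr], \tag{1}
$$

where the *weights* $p_0, \ldots, p_{n-1}$ satisfy $\sum_{i} \binom{n-1}{i} p_i = 1$. Our proof uses neither this normalisation nor any assumption on the signs of the weights. The *Shapley value* $\mathcal{S}$ has $p_i = i!\,(n-i-1)!/n!$ and the *Banzhaf value* $\mathcal{B}$ has $p_i = 1/2^{n-1}$.

*Games.* In a *safety game*, each state of a transition system is controlled by one of two players, *Safe* and *Reach*. Runs are then called *plays*. A *strategy* of a player selects a successor for each state that the player controls. *Safe* wins if she has a strategy under which the play is safe against every strategy of *Reach*.

## 3 Optimistic Responsibility

We first recall the definitions of Baier et al. (2024).

**Definition 1 (Optimistic safety game).** For $C \subseteq S$, the safety game $\mathcal{G}_C$ is obtained from $\mathit{TS}$ as follows. *Reach* controls $\rho \setminus C$ and *Safe* controls all other states. Every $\rho_j \notin C$ with $j < k$ keeps only its transition to $\rho_{j+1}$, which we call *forced*. All other states keep all their transitions.

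This is the game $\mathcal{G}^{TS}_\rho(C \cup (S \setminus \rho))$ of the original paper, up to the transitions leaving $\rho_k$. These are irrelevant, because *Safe* has lost once $\rho_k$ is reached.

**Definition 2 (Optimistic responsibility).** Let $v_{\mathtt{opt}}(C) = 1$ if *Safe* wins $\mathcal{G}_C$, and $v_{\mathtt{opt}}(C) = 0$ otherwise. The *optimistic responsibility* of a state $s$ under $\mathcal{R}$ is $\mathcal{R}(v_{\mathtt{opt}}, s)$. The states that win alone form the set
$$\mathtt{WS} = \{s \in S \mid v_{\mathtt{opt}}(\{s\}) = 1\}.$$

The proof uses one additional notion, which depends only on $\mathit{TS}$ and $\rho$.

**Definition 3 (Peak).** The *peak* of a run is the state $\rho_i$ of largest index $i$ that the run visits. It exists because every run starts in $\rho_0$.

**Lemma 4.** For every $C \subseteq S$, we have $v_{\mathtt{opt}}(C) = 1$ if and only if $C$ contains the peak of a safe run of $\mathit{TS}$.

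*Proof.* $\Rightarrow$: If *Safe* wins, then $\mathcal{G}_C$ has a safe play, which is also a run of $\mathit{TS}$. Let $\rho_i$ be its peak. As $\rho_k$ is bad, $i < k$. The play visits $\rho_i$ but never $\rho_{i+1}$, so the transition between them is not forced. Hence $\rho_i \in C$.

$\Leftarrow$: Let $\rho_i \in C$ be the peak of a safe run $\pi$, and let $I$ consist of the states of $\pi$ together with $\rho_0, \ldots, \rho_i$. Then $I$ contains $s_0$ and no bad state. *Safe* wins by keeping the play in $I$:

- From $\rho_j$ with $j < i$, the play moves to $\rho_{j+1} \in I$. Either this transition is forced or *Safe* selects it.
- Every other state of $I$ lies on $\pi$. By the choice of $i$, it equals $\rho_i$ or lies outside $\rho$. Thus *Safe* controls it with all its transitions, and she selects a successor on $\pi$. $\square$

The characterisation can now be read off from (1).

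**Theorem 5 (Characterisation; Baier et al. 2024, Theorem 12).** Let $\mathit{TS}$ be a finite transition system with $n$ states and counterexample $\rho$, and let $\mathcal{R}$ be a general power index with weights $p_0, \ldots, p_{n-1}$. Then $\mathtt{WS} \subseteq \rho$ and, with $w = |\mathtt{WS}|$,

$$
\mathcal{R}(v_{\mathtt{opt}}, s) =
\begin{cases}
\displaystyle \sum_{i=0}^{n-w} \binom{n-w}{i}\, p_i & \text{if } s \in \mathtt{WS},\\[2ex]
0 & \text{otherwise.}
\end{cases}
$$

*Proof.* Applied to singletons, Lemma 4 shows that $\mathtt{WS}$ is the set of peaks of safe runs, so $\mathtt{WS} \subseteq \rho$. The lemma therefore says that $v_{\mathtt{opt}}(C) = 1$ exactly if $C$ meets $\mathtt{WS}$. Hence the bracket in (1) is $1$ if $s \in \mathtt{WS}$ and $C \subseteq S \setminus \mathtt{WS}$, and it is $0$ otherwise. Finally, $S \setminus \mathtt{WS}$ has $\binom{n-w}{i}$ subsets of size $i$. $\square$

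We also obtain the closed forms of Baier et al. (2024, Proposition 13). For the Shapley value, the classical interpretation by random orderings (Shapley 1953) replaces their induction on a binomial sum.

**Proposition 6.** Every $s \in \mathtt{WS}$ satisfies $\mathcal{S}(v_{\mathtt{opt}}, s) = 1/w$ and $\mathcal{B}(v_{\mathtt{opt}}, s) = 1/2^{w-1}$.

*Proof.* By Theorem 5, the responsibility of $s$ is $\sum_{C \subseteq S \setminus \mathtt{WS}} p_{|C|}$. For the Banzhaf value, this equals $2^{n-w}/2^{n-1}$.

For the Shapley value, order $S$ uniformly at random. Then $p_{|C|} = |C|!\,(n-|C|-1)!/n!$ is the probability that the states before $s$ are exactly those of $C$. The sum is thus the probability that $s$ comes first among the states of $\mathtt{WS}$, which is $1/w$. $\square$

**Example 7.** In Table 1, the safe runs $s_0 s_1 \mathsf{ok}^\omega$ and $s_0 (s_1 s_2 t)^\omega$ have peaks $s_1$ and $s_2$. No run has peak $s_0$, as both successors of $s_0$ lie further along $\rho$. Thus $s_1$ and $s_2$ each have optimistic Shapley responsibility $1/2$, and all other states have responsibility $0$.

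## 4 Algorithms

Given $\mathit{TS}$, $\rho$, a state $s$ and the weights of $\mathcal{R}$, the optimistic *computation problem* asks for $\mathcal{R}(v_{\mathtt{opt}}, s)$. The *threshold problem* asks whether this value exceeds a given threshold, and the *positivity problem* is the case of threshold $0$. Weights and thresholds are rational numbers encoded in binary.

By Theorem 5, it suffices to find $\mathtt{WS}$. The description by peaks allows us to do so in a single backward pass over the counterexample.

**Theorem 8.** For an explicitly given transition system with $n$ states and $m$ transitions and a counterexample $\rho$, the set $\mathtt{WS}$ can be computed in time $O(n+m)$. In particular, the optimistic positivity, threshold and computation problems have polynomial-time algorithms.

*Proof.* For $i < k$, let $B_i = \mathit{Bad} \cup \{\rho_{i+1}, \ldots, \rho_k\}$. Then $\rho_i$ is the peak of a safe run if and only if some infinite path from $\rho_i$ avoids $B_i$. For one direction, take a suffix of the run. For the other, prepend $\rho_0 \ldots \rho_{i-1}$ to the path.

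We start with $A = S \setminus \mathit{Bad}$ and perform the following round for $i = k-1, \ldots, 0$:

1. Remove $\rho_{i+1}$ from $A$ if it is present.
2. While some state of $A$ has no successor in $A$, remove it.
3. Output $\rho_i$ if $\rho_i \in A$.

At Step 3, the set $A$ is disjoint from $B_i$ and each of its states has a successor in $A$. So if $\rho_i$ is output, an infinite path from $\rho_i$ avoids $B_i$. Conversely, such a path initially lies in $A$. Up to and including round $i$, none of its states can be the first of them to be removed, since each is outside $B_i$ and has a successor on the path. By Lemma 4, the output is therefore $\mathtt{WS}$.

For the runtime, we use the standard bookkeeping for attractors (see Grädel, Thomas and Wilke 2002). Each state stores its number of successors in $A$. Removing a state decrements the counters of its predecessors, and states of $A$ with counter $0$ are queued for removal. Each state is removed at most once, so all rounds together take time $O(n+m)$.

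Finally, the sum in Theorem 5 has at most $n$ terms and its binomial coefficients have at most $n$ bits. It can thus be evaluated and compared with a threshold in polynomial time. $\square$

## 5 Conclusion

In the optimistic safety game, a coalition wins exactly if it contains the peak of a safe run. This fact gives the characterisation of optimistic responsibility for every general power index. It also gives a linear-time algorithm for the states that win alone.

**Future Work:** For Büchi objectives, responsible states can have different optimistic responsibilities, so the characterisation does not carry over (Baier et al. 2025). The optimistic positivity problem for the Shapley value is nevertheless polynomial, by their analysis of minimal winning coalitions. It would be interesting to see whether a description in terms of runs also shortens that analysis.
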